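\documentclass[twocolumn,amsmath,amssymb,nobibnotes,aps,prl]{revtex4-1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dr}{\mathcal{D}}
\begin{document}
\title{Group Formation through Indirect Reciprocity on Acquaintance Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Under private assessment, the Kandori norm divides a well-mixed population into two exclusive groups.
The same error-free dynamics is studied here on a connected network of $N$ players, starting from independent random opinions.
It is proved that opinions become stationary almost surely on every such network, and that division into at most two groups is almost sure if and only if the triangles generate all cycles modulo two.
If each player has exactly $\lambda\le N^{1-\delta}$ strangers, with $\delta>0$ fixed, the division takes $N^{\Theta(1+\lambda)}$ rounds with high probability.
On Erd\H{o}s--R\'enyi networks with link probability above a large constant times $\sqrt{\log N/N}$, the time is polynomial when the mean number of strangers is bounded and superpolynomial when it diverges.
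It is at least exponential for any fixed link probability in $(0,1)$.
\end{abstract}
\maketitle

People often help others who will never return the favor.
Such help can pay when it is seen by third parties, who later treat the helper well.
This mechanism, indirect reciprocity~\cite{Nowak-Sigmund}, needs a norm by which the third parties judge what they see.
A prominent one is the Kandori rule (KN), which approves helping the good and refusing the bad, and condemns the other two actions~\cite{Kandori,Ohtsuki-Iwasa}.

The same judgments can also divide a society.
Oishi, Shimada, and Ito showed that KN players with private opinions end in two groups, each cooperating only internally, whose sizes are in the ratio of initial trust to initial distrust~\cite{OSI}.
Their theorem assumes that everyone knows everyone.
So do later analyses of errors and of other norms~\cite{Isagozawa,Bae-2024,Bae-2025}.

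The closest work without this assumption is that of Oishi, Miyano, Kaski, and Shimada~\cite{OMKS}.
They identified the stationary states on a network and asked whether and when these are reached.
For random networks with $N$ players and link probability $\rho$, their simulations and mean-field theory indicate an active phase when $N\rho^2(1-\rho)$ exceeds a value of order one.
Its lifetime has been described as exponential in $N$~\cite{Bae-2024}.
Rigorous results on general networks exist for triad dynamics, which flips one link at a time~\cite{Istrate}, but we know of none for KN, where one action changes many opinions at once.

Here we extend the group formation theorem to exactly those networks on which it is true, and we bound the time it takes from both sides.
The bounds confirm a lifetime that is at least exponential at fixed $\rho$.
They also show that at $\rho=1-\ell/N$ the lifetime is only a power of $N$, however large the constant $\ell$ is.

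We consider a set $V$ of $N\ge2$ players on a connected undirected network.
$\Gamma(i)$ consists of $i$ and the players linked to him.
The others, $S(i)=V\setminus\Gamma(i)$, are his \emph{strangers}.
We write $s_i=|S(i)|$, and denote the mean of $s_i$ by $\lambda$ and the maximum by $\Delta$.
Player $i$ holds an opinion $\sigma_{ij}=+1$ (good) or $-1$ (bad) on each $j\in\Gamma(i)$.
Initial opinions are independent, and good with a fixed probability $p\in(0,1)$.

In each round a pair $(d,r)$ is drawn uniformly from $V\times V$.
Nothing happens unless $d$ and $r$ are linked.
If they are, they play a game: the donor $d$ helps the recipient $r$ exactly when $\sigma_{dr}=+1$, and those who know both apply KN,
\begin{equation}
\sigma_{od}\leftarrow\sigma_{or}\sigma_{dr},\qquad o\in\Gamma(d)\cap\Gamma(r).
\label{KN}
\end{equation}
Apart from the idle rounds, this is the model of Ref.~\cite{OMKS}, and for $\Delta=0$ it is that of Ref.~\cite{OSI} with the action rule DISC.
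The opposite rule pDISC reduces to it by $\sigma\to-\sigma$.
Note that $\sigma_{dd}=1$ forever once $d$ has been a donor.

A state is \emph{balanced} if $\sigma_{ii}=1$, $\sigma_{ij}=\sigma_{ji}$, and the product around every triangle is $1$.
These are the stationary states~\cite{OMKS}.
A state is \emph{split} if $\sigma_{ij}=g_ig_j$ for some signs $g_i$.
The signs then define two exclusive groups, one of which may be empty.
Let $T$ be the first time at which the state is split.
Below, w.h.p.\ means with probability tending to one as $N\to\infty$.
We fix $\delta\in(0,1)$, and $c,C$ denote positive constants that depend at most on $p$ and $\delta$.

Our first result tells where groups form.

(I) \emph{On every connected network and from every initial state, a balanced state is reached almost surely.
$T$ is almost surely finite if and only if every cycle of the network is a sum of triangles modulo two.
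On such networks both groups have at least $cN$ members w.h.p., and their size ratio tends to $p:1-p$ in probability if $\lambda\to0$.}

The other three tell how long this takes.

(II) \emph{For large $N$ and any initial state, the following bounds hold both in expectation and w.h.p.}

(a) \emph{If $\Delta\le N^{1-\delta}$, then $T\le N^{C(1+\Delta)}$.}

(b) \emph{If $\Delta\le N^{1/10}$ and $\lambda\le1-\delta$, then $T\le CN^2\log N$.}

(c) \emph{If $\Delta\le N^{1/10}$ and $\sum_{i:s_i>a}s_i\le N/4$ for a fixed $a\ge1$, then $T\le N^{Ca^2}$.}

(III) \emph{Suppose that $\lambda\ge C$, that $z=\Delta^2/(\lambda N)\le c$, and that at least $0.9N$ players have between $0.95\lambda$ and $1.05\lambda$ strangers.
Then, uniformly in $t$,}
\begin{equation}
\Pr(T\le t)\le(t+1)z^{c\lambda}+o(1).
\label{lower}
\end{equation}

(IV) \emph{On the Erd\H{o}s--R\'enyi network with $N\rho^2(1-\rho)\ge C\log N$, w.h.p.\ $T\ge e^{c\rho(1-\rho)N}$.}

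The bounds (IIa) and (III) match.
If every player has exactly $\lambda\le N^{1-\delta}$ strangers, then $z\le N^{-\delta}$, and w.h.p.
\begin{equation}
T=N^{\Theta(1+\lambda)},
\label{sharp}
\end{equation}
however the strangers are arranged.
For bounded $\lambda$ the lower bound here is trivial, because about $(1-p)N$ self-opinions must change, one per round at most.
TABLE~\ref{random} lists the consequences for random networks.

\begin{table}
\caption{
Time to split on Erd\H{o}s--R\'enyi networks, where $\ell=(1-\rho)N$.
All bounds hold w.h.p.
}
\label{random}
\begin{ruledtabular}
\begin{tabular}{ll}
network&time\\ \hline
$\ell\le1-\delta$&$T\le CN^2\log N$\\
$\ell$ bounded&$N^{c\ell}\le T\le N^{C(1+\ell)^2}$\\
$\ell\to\infty$, $\ell\le\sqrt N$&$N^{c\ell}\le T<\infty$\\
$\log N\le\ell\le N^{1-\delta}$&$N^{c\ell}\le T\le N^{C\ell}$\\
$N\rho^2(1-\rho)\ge C\log N$&$e^{c\rho(1-\rho)N}\le T<\infty$\\
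\end{tabular}
\end{ruledtabular}
\end{table}

We first derive (I).
Equation~(\ref{KN}) is linear modulo two, so products of opinions can be traced backward in time.
This is the usual duality of cancellative particle systems~\cite{Griffeath}.
Call an ordered linked pair an \emph{arc}, and let $\sigma_\xi$ be the product of the opinions on a set $\xi$ of arcs.
Up to a self-opinion, $\sigma_\xi$ after a game $(d,r)$ equals $\sigma_{\xi'}$ before it, where $\xi'$ results from the following \emph{move} $dr$.
Each arc $(o,d)\in\xi$ with $o$ linked to $r$ is replaced by $(o,r)$ and $(d,r)$.
The arc $(r,d)$, if present, is replaced by $(d,r)$.
Repeated arcs cancel in pairs.

Let $\mathcal B$ be the linear space of those $\xi$ whose underlying links sum, modulo two, to the sum of some set $\mathcal T$ of triangles.
A state with good self-opinions is balanced exactly when $\sigma_\xi=1$ for all $\xi\in\mathcal B$.
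Moves are linear and preserve $\mathcal B$, since replacing $(o,d)$ toggles the triangle $odr$ in $\mathcal T$.
We claim that every $\xi\in\mathcal B$ can be emptied by moves.
The proof is by induction on the number of links, for networks that need not be connected.

Take an arc $(v,h_0)\in\xi$.
In the subnetwork induced on the players linked to $v$, let $H$ be the component containing $h_0$.
Every triangle has either zero or two links between $v$ and $H$.
Put a token on $h\in H$ whenever $(v,h)\in\xi$, and let $E$ be the set of links $hh'$ of $H$ with $vhh'\in\mathcal T$.
If $h$ carries a token, a move $hh'$ inside $H$ shifts it to $h'$ and toggles $hh'$ in $E$.
Two tokens that meet cancel.
Such a move has no other effect on $E$ or on the arcs between $v$ and $H$.
By cancelling pairs, we may assume that there are one or two tokens.

Now plan the following finishing sequence.
First apply the moves $vh$ for all $h\in H$, which removes all arcs $(h,v)$.
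The number of tokens is then even, by the property of triangles just noted.
Then cancel all tokens.
No arc between $v$ and $H$ remains, so $E$ would end as a set $E^*$ in which every player has even degree.
The change made to $E$ by this sequence depends only on the arcs between $v$ and $H$ at its start.

Before executing the plan, we use the tokens to add $E^*$ to $E$.
Fix a spanning tree of $H$.
Along the tree, the tokens can be brought to any set of positions of the same size without meeting: when one blocks the other, the blocker goes to the target and the other takes its place.
For each link $hh'\in E^*$ outside the tree, bring a token to $h$, leave $h'$ empty, and shift the token across.
This is possible because $H$ then has at least three players.
Finally return the tokens to their original set of positions.
The links traversed an odd number of times form a set with even degrees that agrees with $E^*$ outside the tree.
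Hence this set is $E^*$.

The finishing sequence now leaves $E$ empty.
Thus $\xi$ and $\mathcal T$ lie in the network obtained by deleting the links between $v$ and $H$.
The moves of that network act on $\xi$ as they do in the original one, because a triangle with two surviving links has lost none.
The claim follows by induction.

Emptying the successive images of a basis gives one sequence of moves that empties all of $\mathcal B$.
Let every player be a donor once, and then play this sequence in reverse order.
This finite list of games balances every state, and it occurs almost surely.

A balanced state is split exactly when the product around every cycle is $1$~\cite{Harary}.
This is automatic if the triangles generate all cycles.
Otherwise some linear form vanishes on all triangles but not on all cycles.
It defines a stationary state that is not split and has positive initial probability.

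For the sizes we use a standard observation~\cite{Odlyzko}.
A system of $k$ independent linear equations modulo two determines $k$ initial opinions from the others, so it holds with probability at most
\begin{equation}
\max(p,1-p)^k.
\label{equations}
\end{equation}
Given the sequence of games, the final state is a linear function of the initial one.
This function fixes all $2^{N-1}$ split states, so Eq.~(\ref{equations}) with $k=N-1$ bounds the probability of each outcome.
Summing over outcomes with a group smaller than $cN$ gives $o(1)$ for small $c$.

Next consider only the opinions held by players without strangers.
As in Ref.~\cite{OSI}, a game copies their opinions on $r$, up to a common sign, to their opinions on $d$.
On a connected network all these columns of opinions eventually descend from one initial column, selected by the sequence of games alone.
That column divides these players, of whom there are at least $(1-\lambda)N$.
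This completes (I).

We next derive (II).
All self-opinions are good after $O(N\log N)$ rounds, in expectation and w.h.p.
At any later time we may set $m=\sigma$, and in each subsequent game $(d,r)$ revise, for $o\in\Gamma(d)$,
\begin{equation}
m_{od}\leftarrow
\begin{cases}
m_{or},&o\in\Gamma(r),\\
m_{od}\,m_{dd}\,m_{dr},&o\in S(r).
\end{cases}
\end{equation}
Since $m_{dd}$ becomes $m_{dr}$, the identity $\sigma_{od}=m_{od}m_{dd}$ is preserved.
Hence the state is split if every row of $m$ is constant.

Let a \emph{triple} $(o;i,j)$, with distinct $i,j\in\Gamma(o)$, stand for $m_{oi}m_{oj}$.
Traced back through a game $(i,r)$ with $r\in\Gamma(o)$, it becomes $(o;r,j)$, and it dies if $r=j$.
If $r\in S(o)$, it stays and has a child $(i;i,r)$.
Games $(j,r)$ act symmetrically, and other games do nothing.
Start with all triples, fewer than $N^3$, at the end of a time window, and count descendants with multiplicity.
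If none is alive at the beginning of the window, the state at its end is split, whatever the earlier opinions were.

We make this extinction likely by biasing the draws, and then pay for the bias.
Cut the window into blocks of $\tau=\lceil\alpha N^2\rceil$ rounds, $\alpha\le1$, and read each block backward.
In each block start a \emph{lineage} at every player.
When $(d,r)$ is drawn, linked or not, the lineages at $d$ jump to $r$.
These are the coalescing walks of the voter model~\cite{Holley-Liggett}.
Let $L$ be the set of occupied players and $k=|L|$.
Under the biased law $Q$, a round with $k\ge2$ is \emph{forced} with probability $K^2/N^2$, and its pair is then uniform among the pairs of distinct members of $L$.
All other rounds are \emph{free} and are drawn as before.

The likelihood ratio of a round is at most $1+K^2/(k-1)^2$ if it reduces $k$, and at most $1$ otherwise.
Since $\int_0^\infty\log(1+K^2/x^2)\,dx=\pi K$, every event determined by $n$ blocks satisfies
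\begin{equation}
\Pr(\cdot)\ge e^{-\pi Kn}Q(\cdot).
\label{cost}
\end{equation}
Under $Q$, a round reduces $k\ge2$ with probability at least $[K^2+(k-1)^2]/(2N^2)$.
The mean time to reach $k=1$ is thus at most $\pi N^2/K$.

A triple $(o;i,j)$ follows the lineages of $i$ and $j$, and has no child, until one of them makes a jump $d\to r$ with $r\in S(o)\cup S(d)$.
Call such a jump faulty.
Each value of $k$ has at most one forced round, so a lineage makes on average at most $\log N$ forced jumps, besides at most $\tau/N$ free ones.
For the lineage of $i$, on average $O(\log N)$ jumps start or end at $i$.
The law $Q$ is invariant under permutations of the players.
Hence these jumps are faulty in a proportion $O(\Delta/N)$, and the others are uniformly distributed over pairs avoiding $i$.
The mean number of faulty jumps is therefore at most $\alpha(s_o+\lambda)+o(1)$.
If $Z$ is the number of living descendants of the triple after one block, itself included, then
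\begin{equation}
Q(Z>0)\le\frac{\pi}{\alpha K}+2\alpha(s_o+\lambda)+o(1).
\label{sweep}
\end{equation}

For (IIa), take $\alpha=\eta/(1+\Delta)$ and $K=\pi/(\eta\alpha)$ with a small constant $\eta$.
Then $Q(Z>0)\le6\eta$.
Put $b_k=(8/\delta)k^{1-\delta/2}$, and call a forced round atypical if $|S(o)\cap L|>b_k$ for some $o$.
By symmetry $L$ is a uniform $k$-set at that round.
For a given $o$, the probability of exceeding $b_k$ is at most $[ek\Delta/(Nb_k)]^{b_k}\le N^{-4}$.
So a block contains an atypical round with probability at most $N^{-2}$.
Discard all triples if one occurs.

Given the past and the type of the round, each triple now has a child with probability at most $h$.
Here $h=2\Delta/N^2$ in a free round and $h=2b_k/[k(k-1)]$ in a forced one.
The population at most doubles in a round, so its square grows in expectation by a factor of at most $1+3h$.
The sum of $h$ over a block is bounded by a constant depending only on $\delta$.
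Thus $\E_QZ^2\le C$, with $C$ independent of $\eta$.
The Cauchy--Schwarz inequality gives $\E_QZ\le\sqrt{6\eta C}\le1/2$ for small $\eta$.

After $n=\lceil4\log_2N\rceil$ blocks, w.h.p.\ under $Q$ no round was atypical and all triples are extinct.
By Eq.~(\ref{cost}), disjoint windows of $n\tau$ rounds succeed independently with probability at least $N^{-C(1+\Delta)}$.
This proves (IIa).

For (IIb) and (IIc), $K$ is a constant, and players receive weights $w_o\ge1$ with mean $\bar w$ and maximum $w_*=O(N^{1/10})$.
Put $\phi_o=|S(o)\cap L|/|L|$.
A living triple $(o;i,j)$ is given the value $v_1+v_2=w_o+O(N^{-4/5})$, where
\begin{align}
v_1&=w_o\left(1+\mathbf 1[j\in S(i)]/N\right),\nonumber\\
v_2&=\left[s_o(w_i+w_j)+2K^2w_*\phi_o\right]/N .
\end{align}
From here on, $\dr X$ is the conditional mean change of $X$ in one round.
We claim that
\begin{align}
N^2\dr v_1&\le-2w_o+o(1),\nonumber\\
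N^2\dr(v_2+\text{value of a new child})&\le2s_o\bar w+o(1).
\label{drift}
\end{align}

In a free round with donor $i$, the triple moves to $(o;r,j)$ for all but $2\Delta+2$ choices of $r$, and likewise for $j$.
If $i$ and $j$ are linked, death contributes $-2w_o$ to the first line.
If they are not, the decay of the indicator contributes $-2w_o+o(1)$.
In the second line, children contribute at most $s_o(w_i+w_j)+o(1)$, and moves contribute $s_o(2\bar w-w_i-w_j)+o(1)$.
A free round also changes $\phi_o$ by $(s_o-N\phi_o)/N^2$ on average, since mergers preserve its mean.
This contributes $-2K^2w_*\phi_o+o(1)$.
It pays for the forced rounds, which produce a child with probability at most $\phi_o$ and raise $v_1$ and $v_2$ by at most $o(1)$.
This establishes Eq.~(\ref{drift}).

For (IIb), take $K=0$ and $w_o=1+2s_o/\delta$, so that there is no bias and $\bar w\le2/\delta-1$.
The two lines of Eq.~(\ref{drift}) add up to at most $-2-2s_o+o(1)\le-\delta(v_1+v_2)$.
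After $5\delta^{-1}N^2\log N$ rounds the expected total value is $o(1)$, which proves (IIb).

For (IIc), take $w_o=1$ if $s_o\le a$ and $w_o=1+4s_o$ otherwise.
Then $\bar w\le2$ and $\lambda\le2a$.
Set $\alpha=1/(100a)$ and $K=1000a$.
Start a block with one triple, and let $Y$ be its $v_2$ plus the values of its proper descendants.
Equation~(\ref{drift}) gives $N^2\dr Y\le4s_o+o(1)+4aY$.
Thus $\E_QY\le5\alpha s_o+o(1)$ after the block.
The triple itself survives with probability at most $e^{-2\alpha}+o(1)$ by Eq.~(\ref{drift}).
If $s_o\le a$, it survives with probability at most $0.4$ by Eq.~(\ref{sweep}).
For either kind of $o$, the expected total weight after the block is at most $(1-\alpha/2)w_o$.
Hence $n=\lceil1000a\log N\rceil$ blocks give extinction w.h.p.\ under $Q$, and Eq.~(\ref{cost}) proves (IIc).

We turn to (III), for which time runs forward.
The idea is to measure the diversity of opinions on a square-root scale, where the ratio of its drift to its variance is large uniformly over states of low diversity.
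Let $V_0$ be the set of $n_0\ge0.9N$ players in the assumption.
Put $\varepsilon=\Delta/N$ and $y=z^{1/3}$, so that $1/N\le\varepsilon\le y^3$.
Errors will be of order
\begin{equation}
\zeta=\varepsilon^2y^{-3/2}=y^{3/2}\lambda/N .
\end{equation}

Give the players fictitious opinions on their strangers, drawn like the real ones, and apply Eq.~(\ref{KN}) to all $o\in\Gamma(r)$.
The real opinions are unaffected.
In a game $(d,r)$, the column $\sigma^d=(\sigma_{od})_o$ is kept on $S(r)$ and becomes $\sigma_{dr}\sigma^r$ elsewhere.
For sign vectors $u$ and $v$, define
\begin{equation}
R(u,v)=\frac1{n_0}\sum_{o\in V_0}u_ov_o,\quad F(R)=\sqrt{1-R^2+y}.
\end{equation}
On $[-1,1]$ we have $|F'|\le y^{-1/2}$ and $|F''|\le2y^{-3/2}$.

Write $R_{ij}=R(\sigma^i,\sigma^j)$, $F_{ij}=F(R_{ij})$, and $D_{ij}=1-R_{ij}^2$.
Let $W_j$ and $D_j$ be the averages of $F_{ij}$ and $D_{ij}$ over $i$.
With $\langle\cdot\rangle$ denoting the uniform average over all player indices, put
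\begin{equation}
W=\langle W_j\rangle,\quad D=\langle D_j\rangle,\quad J=\langle D_j/W_j\rangle .
\end{equation}
In a split state $|R_{ij}|\ge1-5\varepsilon$, so $W\le\sqrt{2y}$.
Initially $R_{ij}$ concentrates at $(2p-1)^2$ for $i\ne j$.
So w.h.p.\ $W$ starts above a constant $\omega=\omega(p)\in(0,1/25]$.
We must show that the range $10\sqrt y\le W\le\omega$ is hard to cross downward.

The effect of the strangers of the recipient is described by
\begin{equation}
f_{dr}(u,v,x)=\frac{F'(R(v,x))}{n_0}\sum_{o\in S(r)\cap V_0}(u_ov_d-v_o)x_o .
\end{equation}
This function is $O(\varepsilon y^{-1/2})$, and is even in $v$ and in $x$.
By Taylor's formula, a game $(d,r)$ turns $F_{dk}$, $k\ne d$, into $F_{rk}+f_{dr}(\sigma^d,\sigma^r,\sigma^k)+O(\zeta)$.
Links are symmetric, so the sum of $F_{rk}-F_{dk}$ over arcs $(d,r)$ and $k\ne d$ is $-\sum_{(d,r)}(F_{rd}-\sqrt y)\ge-N^2W$.
Idle rounds have probability at most $2\varepsilon$.
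Therefore
\begin{equation}
N\dr W\ge2G_{11}-2W/N-O(\zeta),
\label{dW}
\end{equation}
where $G_{11}=\langle f_{dr}(\sigma^d,\sigma^r,\sigma^k)\rangle$.

$G_{11}$ depends on which player carries which column.
We remove this dependence by adding a small correction to $W$, as in the perturbed test function method~\cite{Kushner}.
Define $G_{01}$ by replacing the first argument in $G_{11}$ with $\sigma_{di}\sigma^i$, and $G_{10}$ by replacing the second with $\sigma^j$.
Define $G_{00}$ by doing both.
The new indices $i$ and $j$ are also averaged.
Then, up to $O(\zeta)$,
\begin{align}
N\dr G_{11}&=G_{01}+G_{10}-2G_{11},\nonumber\\
N\dr G_{01}&=G_{00}-G_{01},\quad N\dr G_{10}=G_{00}-G_{10}.
\label{relax}
\end{align}

To see this, suppose first that every draw $(q,b)$ replaced $\sigma^q$ by $\sigma_{qb}\sigma^b$.
Each column is replaced with probability $1/N$.
Replacing $\sigma^d$ or $\sigma^r$ changes the corresponding subscript from $1$ to $0$.
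Replacing $\sigma^i$, $\sigma^j$, or $\sigma^k$ preserves the average, by evenness.
Terms with coinciding column indices, and idle rounds, are a fraction $O(\varepsilon)$ and contribute $O(\zeta)$.
In a real game the new column differs from the supposed one only on $S(b)$.
This alters a term by
\[
O\!\left(\zeta+\frac{|S(b)\cap S(r)|}{N\sqrt y}+\frac{\varepsilon\,\mathbf 1[d\in S(b)]}{\sqrt y}\right),
\]
whose average over $b$ is $O(\zeta)$.
This proves Eq.~(\ref{relax}).
With Eq.~(\ref{dW}), it shows that $X=W+G_{11}+G_{01}+G_{10}=W+O(y^{5/2})$ obeys
\begin{equation}
N\dr X\ge2G_{00}-2W/N-O(\zeta).
\label{dX}
\end{equation}

Next we bound $G_{00}$ from below.
Let $R^s_{ij}$ be the average of $\sigma_{oi}\sigma_{oj}$ over $o\in V_0$ with weights proportional to $s_o$, and let $R^V_{ij}$ be its uniform average over $V$.
Averaging over $d$ and $r$ gives
\begin{equation}
G_{00}=\mu\left\langle\frac{R_{jk}}{F_{jk}}\left(R^s_{jk}-R^s_{ik}R^V_{ij}\right)\right\rangle,
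\end{equation}
where $\mu\ge0.95\lambda/N$ is the mean of $s_o/N$ on $V_0$.

Put $\kappa=0.9$.
Both new averages give each member of $V_0$ a weight of at least $\kappa/n_0$.
So their absolute values are at most $\kappa|R_{ij}|+1-\kappa$, and by convexity their squares are at most $1-\kappa D_{ij}$.
Hence $|R^s_{ik}R^V_{ij}|\le1-\kappa(D_{ik}+D_{ij})/2$.
The weights in $R^s$ are also at most $1/(\kappa n_0)$, so $R_{jk}R^s_{jk}\ge|R_{jk}|[1-(1-|R_{jk}|)/\kappa]$.
Now use $|R|/F\ge1/F-1$, $|R|(1-|R|)/F\le F/2$, and Jensen's inequality for the average of $1/F_{jk}$ over $j$.
We obtain
\begin{align}
\frac{G_{00}}\mu&\ge\kappa\left\langle\frac{|R_{jk}|D_k}{F_{jk}}\right\rangle-\frac1\kappa\left\langle\frac{|R_{jk}|(1-|R_{jk}|)}{F_{jk}}\right\rangle\nonumber\\
&\ge\kappa(J-D)-\frac W{2\kappa}.
\label{G00}
\end{align}

$D_{ij}$ is proportional to the Hamming distance between the arrays $(\sigma_{oi}\sigma_{o'i})$ and $(\sigma_{oj}\sigma_{o'j})$, indexed by $o,o'\in V_0$.
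The triangle inequality gives $D_k\ge D/2$ for every $k$, and hence $J\ge D/(2W)$.
In our range $D\ge W^2-y\ge99y$.
Thus $W_k^2\le D_k+y\le D_k/0.98$, and $J\ge0.98W$.
Also $D\le2WJ\le0.08J$.
Equation~(\ref{G00}) now gives $G_{00}\ge\mu J/4$.
For large $\lambda$ and small $y$, Eq.~(\ref{dX}) becomes
\begin{equation}
\dr X\ge\lambda J/(4N^2).
\label{up}
\end{equation}

A game $(d,r)$ changes one column, so it changes $X$ by $O((W_d+W_r)/N)$.
Here we used $\varepsilon y^{-1/2}\le\sqrt y\le W_d$.
The mean square of the change is therefore $O((D+y)/N^2)=O(WJ/N^2)$.
Take $\theta=c_1\lambda$ with a small absolute constant $c_1$, and $\lambda$ so large that $\theta\ge1$.
The relative change $x$ of $X$ satisfies $\theta|x|=O(\varepsilon/\sqrt y)\le1/2$.
Hence $(1+x)^{-\theta}\le1-\theta x+O(\theta^2x^2)$.
Together with Eq.~(\ref{up}), this gives $\dr X^{-\theta}\le0$ throughout the range.

Above the range, the next value of $X$ is at least $\omega/2$, so $\dr X^{-\theta}\le(2/\omega)^\theta$.
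Start with $W>\omega$ and stop when $W<10\sqrt y$, which happens no later than $T$.
The stopped process has $\E X^{-\theta}\le(t+1)(2/\omega)^\theta$ at time $t$, and $0<X\le11\sqrt y$ on stopping.
Thus $\Pr(T\le t)\le(t+1)(22\sqrt y/\omega)^\theta+o(1)$.
For small $z$ we have $22\sqrt y/\omega\le z^{1/12}$, which proves Eq.~(\ref{lower}).

We finally derive (IV).
Put $M=N\rho^2(1-\rho)/2$ and $u=M/(400e\rho)$.
The network has two properties w.h.p.
First, for any distinct $d,o,o'$, at least $M$ players are linked to $d$ and $o$ and are strangers to $o'$.
This follows from the Chernoff bound.
Second, any $k\le u$ players span at most $Mk/400$ links.
Indeed, a given set violates this with probability at most $(200ek\rho/M)^{Mk/400}\le2^{-Mk/400}$, and there are at most $N^k$ sets.

Trace a set $\xi$ of arcs backward by the moves used for (I).
Let $P_d=\{o:(o,d)\in\xi\}$, let $U$ be the set of $d$ with $P_d\neq\emptyset$, and put $\Phi=\sum_d\min(|P_d|,2)$.
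A move $dr$ matters only if $d\in U$, and it lowers $\Phi$ by at most $4$.
Call such a move exceptional if $r\in U$, or if $r\in P_d$ and $|P_d|\le3$.
While $|U|\le u$, there are at most $(M/200+3)|U|\le M|U|/100$ exceptional moves.

No other move lowers $\Phi$.
If $r\notin P_d$, it either does nothing or gives the empty set $P_r$ at least two members.
If $r\in P_d$, it leaves at least three members in $P_d$ and $P_r$ together.
Moreover, choose $o\in P_d$, and another $o'\in P_d$ if there is one.
A nonexceptional move with $r$ linked to $o$, and a stranger to $o'$ when $o'$ exists, raises $\Phi$.
It turns a singleton into a pair, or it leaves two nonempty sets of total size at least three.
So at least $0.99M|U|$ moves raise $\Phi$.

Since $0.99(1-e^{-1})>0.01(e^4-1)$, we have $\dr e^{-\Phi}\le0$ when $|U|\le u$.
Otherwise $\dr e^{-\Phi}\le e^{4-u}$.
Starting from $\Phi_0$, the set $\xi$ is thus empty after $t$ rounds with probability at most $e^{-\Phi_0}+te^{4-u}$.

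Let $k=\lfloor\sqrt u\rfloor$ and $t=\lfloor e^{u/2}\rfloor$.
W.h.p.\ all degrees exceed $2u$, so we can choose $k^2$ disjoint links.
Divide them into $k$ equal classes, and let $\xi_i$ consist of both arcs of every link in class $i$.
If $T\le t$, all $\sigma_{\xi_i}$ equal $1$ at time $t$.
Every nonzero sum of the $\xi_i$ has $\Phi_0\ge2k$.
Hence, except with probability $2^k(e^{-2k}+te^{4-u})=o(1)$, the $\xi_i$ are still linearly independent when traced back to time zero.
Equation~(\ref{equations}) then gives $\Pr(T\le t)=o(1)$, which proves (IV).

TABLE~\ref{random} follows from these results.
DeMarco, Hamm, and Kahn proved that the triangles generate all cycles modulo two w.h.p.\ if $\rho>A\sqrt{\log N/N}$ with a fixed $A>\sqrt{3/2}$~\cite{DHK}.
By (I), $T$ is then finite.
The $s_i$ are binomial, so w.h.p.\ $\Delta=O(\ell+\log N)$ and $\lambda=\ell+o(1+\ell)$.
For large $\ell$, more than $90\%$ of them lie within $5\%$ of $\lambda$.
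For bounded $\ell$ their empirical distribution is asymptotically Poisson, and the assumption of (IIc) holds with $a=C(1+\ell)$.
The second, third, and fifth rows also give a dichotomy for $\rho\ge C\sqrt{\log N/N}$.
There, w.h.p., $T$ is polynomial if $\ell$ is bounded and exceeds every power of $N$ if $\ell\to\infty$.

These results separate two features that coincide in a well-mixed population.
Whether KN divides a society depends only on how the triangles of the network fill its cycles.
On dense networks, how soon it does so is governed by the number of strangers per player, and even a vanishing fraction of strangers can make the wait superpolynomial.
In particular, the dense boundary of the active phase in Ref.~\cite{OMKS} is not a change from polynomial to exponential lifetime at a finite $\ell$.
The lifetime remains a power of $N$ whose exponent grows without bound.
The proof of (II) shows the reason: all observers watch the same games, so one unusual run of games removes the disagreements of many of them together.

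Several questions remain.
We have not determined the constants in Eq.~(\ref{sharp}), nor whether the range $\lambda<1$ in (IIb) can be enlarged.
For random networks with large bounded $\ell$, the exponent is located only between $c\ell$ and $C\ell^2$.
Errors, and the evolutionary stability studied in Ref.~\cite{OSI}, are outside the present analysis.

In conclusion, error-free KN players reach a stationary state almost surely on every connected network, and they are sure to split exactly when its triangles generate its cycles modulo two.
When each player has $\lambda\le N^{1-\delta}$ strangers, the split from random opinions takes $N^{\Theta(1+\lambda)}$ rounds w.h.p.

\end{document}
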